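# Constraints That Hold on Average over the Batch Cost Only a Second Difference

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained policy learned from batch data is random for two reasons: it is a mixture, and the batch is a sample. Guarantees with function approximation average over the mixture and pay $n^{-1/2}$ to protect against the sample. We ask what constraints cost when both are averaged.

For Bellman-complete classes of pseudo-dimension $d$, we give a learner whose expected constraint violation is zero. Its excess cost is at most the regret of the regularized problems, plus a second difference of the optimal value in the thresholds, plus $\widetilde O(d/n)$. At almost every threshold the last two terms are $\widetilde O(1/n)$, so fast rates carry over from regularized to constrained learning. Lower bounds show that both terms are needed. We also show that covering every reachable state is not enough: under that assumption alone, the price of a constraint can be of order $\sqrt{d/n}$.

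## 1 Introduction

We study the statistical price of constraints in batch policy learning. Le, Voloshin and Yue (2019) solve the constrained problem as a game between a batch learner and a Lagrange multiplier. Their output is a mixture. A coin selects the policy to execute, and the constraints refer to the average over that coin.

They also relate constraints to regularization through duality. Statistically, however, the two problems behave differently. A regularized problem can often be learned at rate $1/n$, because small errors in a Q-function alter only decisions that hardly matter (Hu et al., 2021). A constraint value is known only to within $n^{-1/2}$, and retreating by that amount has a first-order cost.

The batch is itself a coin, which suggests a question: *if the constraints must hold on average over the batch as well, is the constrained problem any harder than its regularized counterparts?* This criterion is weaker than feasibility for each batch. It fits, for example, many sites that train their own policies and share one budget.

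Two difficulties arise. Errors in evaluation no longer need to be small, but they must average out, and nonlinear regression does not provide this. The mixture also depends nonlinearly on the estimates, so even unbiased evaluation can give a biased policy. Our contributions are:

- A meta-algorithm that is exactly feasible on average. The evaluator's bias enters its cost linearly, while the evaluator's noise enters only through a second difference.
- An evaluator with bias $\widetilde O(d/n)$ for nonlinear Bellman-complete classes, which needs no model of density ratios.
- End-to-end rates of $\widetilde O(1/n)$ under an action gap, and of $\widetilde O(n^{-2/3})$ or $\widetilde O(1/n)$ under a margin condition. To our knowledge, these are the first rates below $n^{-1/2}$ for constrained batch learning with general function approximation.
- Lower bounds for the second difference, the $d/n$ term and the coverage assumption.

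## 2 Problem Formulation

Let $X$ be the state space and $A$ a finite action set, and write $z=(x,a)$. The discount is $\gamma$, the horizon is $H=1/(1-\gamma)$, and the initial distribution $\chi$ is known. The costs $c,g_1,\dots,g_m$ take values in $[0,1-\gamma]$. Their expected discounted sums are $C(\pi)\in[0,1]$ and $G(\pi)\in[0,1]^m$. Policies are mixtures of deterministic stationary policies.

The batch has $n$ independent tuples $(z,x',c(z),g(z))$, where $z\sim\mu$ and $x'$ is the next state. For deterministic $\pi$, put $z'=(x',\pi(x'))$ and let $P^\pi$ be the kernel from $z$ to $z'$. For functions, $\|\cdot\|$ and $\|\cdot\|_1$ are the $L_2(\mu)$ and $L_1(\mu)$ norms.

The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides logarithms. As usual, we assume that the minimizers and suprema below exist and are measurable.

### 2.1 Feasibility on Average

For thresholds $\tau\in[0,1]^m$, the optimal value is
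$$\psi(\tau)=\inf\{C(\pi):G(\pi)\le\tau\}.$$
The same formula defines a convex, nonincreasing function on $\mathbb R^m$.

**Definition 2.1.** A learner with output $\hat\pi$ is *feasible on average* if $\mathbb E\,G(\hat\pi)\le\tau$, where the expectation is over the batch. Its *excess cost* is $\mathbb E\,C(\hat\pi)-\psi(\tau)$.

**Assumption 1 (Slater).** For a known $\zeta\in(0,1]$, some policy satisfies $G(\pi)\le\tau-\zeta\mathbf 1$.

### 2.2 Constraints and Regularization

Let $L(\pi,\lambda)=C(\pi)+\lambda^\top(G(\pi)-\tau)$ and $D(\lambda)=\inf_\pi L(\pi,\lambda)$. Strong duality gives $\lambda^*\ge0$ with $D(\lambda^*)=\psi(\tau)$ and $\|\lambda^*\|_1\le1/\zeta$. Define the nonnegative quantities
$$\operatorname{Reg}_\lambda(\pi)=L(\pi,\lambda)-D(\lambda),\qquad \Delta(\lambda)=D(\lambda^*)-D(\lambda).$$
Every policy satisfies
$$C(\pi)-\psi(\tau)=\operatorname{Reg}_{\lambda^*}(\pi)+\lambda^{*\top}(\tau-G(\pi)).\tag{1}$$
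A learner that is feasible on average therefore pays at least its expected regret on the regularized problem at $\lambda^*$. We measure the additional price by the *second difference*
$$\kappa_i(r)=\psi(\tau+re_i)+\psi(\tau-re_i)-2\psi(\tau),\qquad \kappa(r)=\max_i\kappa_i(r).$$

## 3 Proposed Approach

We first compute $2m$ nearly efficient policies whose constraint values, with slack added, surround $\tau$. Mixing these policies is a linear problem. We solve it by feedback from fresh data, and linearity lets the noise cancel in expectation.

### 3.1 Meta-Algorithm

Set $B=12/\zeta$. Let $\Lambda$ be the grid of vectors $\lambda\ge0$ with $\|\lambda\|_1\le B$ whose coordinates are multiples of $1/(mn)$. We use two subroutines.

- **Best-response** is any batch learner that returns a deterministic policy $\pi_\lambda$ for each $\lambda\in\Lambda$.
- An **evaluator with accuracy $\epsilon$ and bias $b$** takes a fixed such policy and an independent fold of data. It returns $\widehat G\in[-1,2]^m$ with
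$$\Pr\big(\|\widehat G-G(\pi)\|_\infty>\epsilon\big)\le\frac1{n|\Lambda|},\qquad \|\mathbb E\widehat G-G(\pi)\|_\infty\le b.$$

Mixtures are evaluated by averaging over their components. Define
$$\theta=3b+11/n,\qquad \rho=2\epsilon+4\theta,\qquad r_n=3m\rho,\qquad J=\lceil\log_2n\rceil.$$

**Algorithm 1 (Calibrated mixture).**

1. Give half of the batch to Best-response. Split the rest into $J+1$ equal folds, with evaluators $\widehat G_0,\dots,\widehat G_J$.
2. For each $i$ and each sign, compute a policy and a slack vector $(\pi^{i\pm},s^{i\pm})=\texttt{Game}(\tau\pm m\rho e_i)$.
3. For $u\in[-\rho,\rho]^m$, let $(\pi(u),s(u))$ be the mixture of these pairs with weights $(1\pm u_i/\rho)/(2m)$.
4. Start at $u_0=0$. For $k=1,\dots,J$, let $u_k$ be the projection onto $[-\rho,\rho]^m$ of
$$u_{k-1}-\big[\widehat G_k(\pi(u_{k-1}))+s(u_{k-1})+\theta\mathbf 1-\tau\big].$$
5. Return $\hat\pi=\pi(u_J)$.

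### 3.2 The Main Algorithm

**Online Learning Subroutine.** $\texttt{Game}(\tau')$ is the exponentiated-gradient game of Agarwal et al. (2018) and Le et al. (2019). Let $\eta=1/(4Bn)$, $T=\lceil4B^2n^2(1+\log(m+1))\rceil$ and $S_0=0$. In round $t=1,\dots,T$, form
$$\lambda'_{t,i}=\frac{Be^{\eta S_{t-1,i}}}{1+\sum_je^{\eta S_{t-1,j}}}$$
and round it down to $\lambda_t\in\Lambda$. Then set
$$v_t=\widehat G_0(\pi_{\lambda_t})-\tau',\qquad S_t=S_{t-1}+v_t.$$
The output is the uniform mixture of the $\pi_{\lambda_t}$, together with the slack $s=(-S_T/T)_+$.

**Policy Learning.** For explicit rates we use fitted Q iteration (FQI) over a class $F$. It runs $\lceil H\log n\rceil$ least-squares iterations on the cost $c_\lambda=(c+\lambda^\top g)/(1+B)$ and returns the greedy policy.

**Off-policy Policy Evaluation.** We correct fitted Q evaluation (FQE) by a weighted residual. To find the weights, we evaluate small differences of functions in $F$ as if they were costs. Because they are small, this can be done with error far below $n^{-1/2}$.

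Fix $\pi$ and one constraint cost $g$. Let $\nu$ be the law of $(x,\pi(x))$ for $x\sim\chi$. Split a fold into two halves of size $N$, and let $\mathbb P_N$ average over the first. For a failure probability $\delta$, put
$$K=\lceil H\log N\rceil,\qquad \sigma^2=\frac{d\log N+\log(m/\delta)}N,\qquad \mathcal H=F-F.$$
The known constants $\beta$ and $d$ come from Assumptions 2 and 3 below, and $C_0$ is a large absolute constant.

**Algorithm 2 (Debiased FQE).**

1. Start from any $Q_0\in F$. For $k\le K$, let $Q_k$ minimize $\mathbb P_N(f(z)-g(z)-\gamma Q_{k-1}(z'))^2$ over $f\in F$.
2. For $h\in\mathcal H$, define
$$\widehat Ph=\arg\min_{h'\in\mathcal H}\ \sup_\varphi\big|\mathbb P_N\,\varphi(z)\big(\gamma h(z')-h'(z)\big)\big|.$$
Here $\varphi$ ranges over the functions $N(h_1-h_2)$ clipped to $[-1,1]$, with $h_1,h_2\in\mathcal H$. Set $\widehat V(h)=\sum_{k=0}^{K-1}\nu(\widehat P^kh)$.
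3. Let $\mathcal H_0=\{h\in\mathcal H:\mathbb P_Nh^2\le C_0H^2\beta\sigma^2\}$. On the second half, choose $w\in[0,H\beta]^N$ with mean at most $2H$ to minimize
$$\sup_{h\in\mathcal H_0}\Big|\frac1N\sum_jw_jh(z_j)-\widehat V(h)\Big|.$$
4. Return $\nu Q_K+\frac1N\sum_jw_j\big(g(z_j)+\gamma Q_K(z_j')-Q_K(z_j)\big)$, clipped to $[-1,2]$.

## 4 Theoretical Analysis

### 4.1 Guarantee for the Meta-Algorithm

The quality of Best-response enters through
$$\widehat R=\max_{\lambda\in\Lambda}\big[\operatorname{Reg}_\lambda(\pi_\lambda)-\tfrac12\Delta(\lambda)\big]_+,\qquad R_n=\mathbb E\widehat R.$$
This is at most the largest regularized regret. The offset discounts multipliers that are far from optimal.

**Theorem 4.1 (Reduction).** Suppose that Assumption 1 holds, $r_n\le\zeta$, and $\max_{\lambda\in\Lambda}\operatorname{Reg}_\lambda(\pi_\lambda)\le1$ with probability at least $1-1/n$. Then Algorithm 1 is feasible on average, and
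$$\mathbb E\,C(\hat\pi)-\psi(\tau)\le R_n+\tfrac12\kappa(r_n)+3\theta/\zeta.$$
In addition, $G(\hat\pi)\le\tau+2\rho\mathbf 1$ with probability at least $1-2/n$. (Proof in Appendix A.)

The last claim shows that the usual guarantee for an individual batch is retained. The two guarantees in expectation also hold if we draw one deterministic policy from $\hat\pi$ and keep it permanently.

### 4.2 Guarantee for Debiased FQE

**Assumption 2 (Coverage).** Let $\nu$ be either $\mu$ or the law of $(x,\pi_0(x))$ for $x\sim\chi$. For all $t\ge0$ and all deterministic $\pi_0,\dots,\pi_t$, we have $\nu P^{\pi_1}\cdots P^{\pi_t}\le\beta\mu$.

This is stronger than the concentration assumption of Le et al., which starts only from $\chi$. It holds when $\chi$ and the transitions have bounded densities relative to the state marginal of $\mu$, and the behavior probabilities are bounded below. Theorem 5.2(b) shows that starting only from $\chi$ does not suffice.

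**Assumption 3 (Completeness).** The class $F$ consists of $[0,1]$-valued functions and has pseudo-dimension at most $d$, where $d\ge1$. It contains $g_i+\gamma P^\pi f$ for all $i$, all $f\in F$, and all $\pi$ that Best-response can return.

**Theorem 4.2 (Bias).** Under Assumptions 2 and 3, with $N\ge3$ and $\delta\le1/N$, Algorithm 2 has bias at most
$$b=O\big(H^3\beta^2\sigma^2\log N\big).$$
With probability at least $1-\delta$, its error on all $m$ constraints is at most $b+O\big(H\sqrt{\beta\log(m/\delta)/N}\big)$. (Proof in Appendix B.)

### 4.3 End-to-End Guarantee

Take $\delta=1/(n|\Lambda|)$. Since $|\Lambda|\le(1+Bmn)^m$ and $N$ is of order $n/\log n$, the preceding theorems give our main result.

**Theorem 4.3 (The price of constraints).** Under Assumptions 2 and 3 and the hypotheses of Theorem 4.1, Algorithm 1 with debiased FQE satisfies $\mathbb E\,G(\hat\pi)\le\tau$ and
$$\mathbb E\,C(\hat\pi)-\psi(\tau)\le R_n+\tfrac12\kappa(r_n)+\widetilde O\Big(\frac{H^3\beta^2(d+m)}{\zeta n}\Big),$$
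where
$$r_n=\widetilde O\Big(H\sqrt{\frac{\beta m^3}n}+\frac{H^3\beta^2m(d+m)}n\Big).$$

The second difference can be of order $r_n$ near a kink of $\psi$. Convexity makes such thresholds rare.

**Proposition 4.4 (Most thresholds).** Consider a cube of thresholds with side $\ell$ on which the Slater margin is at least $2\zeta$, and let $p\in(0,1)$. Outside a fraction $p$ of the cube,
$$\kappa(r)\le\frac{4m}{p\zeta\ell}\,r^2\qquad\text{for all }r\le\zeta.$$
In particular, $\kappa(r)=O(r^2)$ at almost every strictly feasible threshold of every MDP. (Proof in Appendix C.)

To obtain fast rates, it now suffices that the single regularized problem at $\lambda^*$ be easy. Let $Q^*_\lambda$ be the optimal Q-function for $c_\lambda$.

**Corollary 4.5 (Fast rates).** Fix an instance that satisfies Assumptions 1–3 and has $\kappa(r)=O(r^2)$. Use FQI, and suppose that $F$ is closed under the optimality operators for the costs $c_\lambda$. For all large $n$, the output is feasible on average. With instance-dependent constants, its excess cost is bounded as follows.

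1. *Gap, with ties allowed.* If every suboptimal action has $Q^*_{\lambda^*}$-value at least $t_0>0$ above the minimum, the excess is $\widetilde O(1/n)$.
2. *Margin.* Suppose that the two best actions under $Q^*_{\lambda^*}$ have values within $t$ of each other with $\mu$-probability $O(t)$. Then the excess is $\widetilde O(n^{-2/3})$.
3. *Margin and comparable norms.* If, in addition to the margin condition, $\|h\|_\infty=O(\|h\|)$ on $F-F$, the excess is $\widetilde O(1/n)$.

(Proof in Appendix C.)

The condition in part 3 holds for linear classes with bounded features and nonsingular covariance.

## 5 Lower Bounds

We first hide one bit in an arbitrary MDP $M$. Fix a constraint $i$. The MDP $M_p$ starts as $M$ does with probability $1/2$, and otherwise starts in a new state $x_0$. From $x_0$ it enters the absorbing state $\mathsf 1$ with probability $p$, and otherwise the absorbing state $\mathsf 0$. The only new cost is $g_i(\mathsf 1)=1-\gamma$.

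Half of the data distribution is uniform on the new state-action pairs. If Assumptions 2 and 3 hold for $M$, they hold for $M_p$ with constants $6\beta$ and $d+3$.

Let $\psi$, $\kappa_i$ and $\lambda^*$ refer to $M_{1/2}$. Put $M^\pm=M_{1/2\mp h}$ and $r=\gamma h/2$. Suppose that both $M^\pm$ satisfy Assumption 1, and let $\lambda^\pm$ be their optimal multipliers. The learner knows everything except the sign, so it can solve every regularized problem exactly.

**Theorem 5.1 (First and second differences).** Let $n\ge2$.

(a) Take $h=1/(8\sqrt n)$. If on each MDP the output is feasible and $\varepsilon$-optimal with probability at least $3/4$, then
$$\varepsilon\ge\psi(\tau-re_i)-\psi(\tau+re_i)\ge\lambda_i^*r.$$

(b) Take $h=1/(32\sqrt{n\log n})$, and suppose that $\lambda^+\le a\lambda^-$ for some $a\ge1$. A learner that is feasible on average on both MDPs has, on one of them, excess cost at least
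$$\frac{\kappa_i(r)-2/(\zeta n^2)}{a+2}.$$

For one constraint, convexity always permits $a=1$. Feasibility for each batch thus costs a first difference of $\psi$, and feasibility on average costs a second difference.

**Theorem 5.2 (Dimension and coverage).** Let $8\log n\le k\le n$. There are two families of MDPs with one constraint, two actions, $\gamma=1/2$ and $\zeta=1/16$, with the following properties:

- Each family has a known class $F$ of pseudo-dimension $O(k)$ that is closed under all the evaluation and optimality operators.
- The regularized problems can be solved without data, and $\kappa(\zeta)=0$.

Any learner that is feasible on average throughout a family has, on some member, excess cost at least:

(a) $k/(256n)-n^{-2}$ in the first family, which satisfies Assumption 2 with $\beta=9$;

(b) $\sqrt{k/n}/384-n^{-2}$ in the second family, which satisfies the part of Assumption 2 that starts from $\chi$, with $\beta=18$.

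Both theorems are proved in Appendix D. The second family meets the coverage and completeness assumptions of Le et al. Its difficulty comes from states that no policy can reach.

## 6 Other Related Work

**Constrained batch learning.** Hong et al. (2024) and Ko et al. (2025) obtain $n^{-1/2}$ guarantees with general function approximation. They need less coverage than we do, and they assume a class containing the relevant density ratios. Vaswani et al. (2022) determine the tabular price of strict feasibility with high probability.

The closest fast rate that we know is due to Jiang and Ye (2024). They obtain instance-dependent sample complexity $\widetilde O(1/\varepsilon)$ for finite MDPs by identifying an optimal basis and re-solving with adjusted budgets. Our feedback step shares their idea of adjusting budgets. Our analysis requires neither a finite linear program nor a gap between its vertices.

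**Guarantees on average.** Conformal risk control bounds a risk in expectation over the data, with $O(1/n)$ slack (Angelopoulos et al., 2024). It tunes a scalar parameter of a monotone, directly observed loss. Here the constraints must be evaluated off-policy, and we also bound the objective.

**Debiased evaluation.** Algorithm 2 has the doubly robust form of Jiang and Li (2016). Balancing weights appear in Hirshberg and Wager (2021) and Wang et al. (2023). Li and Jiang (2026) obtain dimension-free evaluation bounds by moment matching; what we need from Theorem 4.2 is its bound on the bias. Our backup $\widehat P$ is a minimum-distance estimator in the style of Yatracos (1985). Variance-dependent $L_1$ bounds for regression also appear in Li and Jun (2025).

**Other techniques.** The margin argument follows Audibert and Tsybakov (2007) and Hu et al. (2021). Bounding dual iterates through Slater's condition follows Nedić and Ozdaglar (2009). The hidden subset in Theorem 5.2(b) is a device of Foster et al. (2022).

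## 7 Discussion

Once the batch is counted as part of the randomization, constraints typically add only $\widetilde O(1/n)$ to the regret of regularized learning. The property of the evaluator that matters at first order is its bias.

Our results are statistical, and we do not know an efficient implementation of Algorithm 2 for general classes. The radii in the upper and lower bounds differ by logarithms and by factors depending on the problem parameters. With several constraints, Theorem 5.1(b) also requires comparable multipliers. We leave these gaps open.

## A Analysis of the Meta-Algorithm: Proof of Theorem 4.1

### A.1 A Duality Inequality

**Lemma A.1.** For $\lambda\ge0$ and $r\le\zeta$, we have $r\|\lambda-\lambda^*\|_\infty\le\Delta(\lambda)+\kappa(r)$.

*Proof.* For $y=\pm re_i$, weak duality gives
$$D(\lambda)\le\psi(\tau+y)+\lambda^\top y,\qquad D(\lambda^*)\le\psi(\tau-y)-\lambda^{*\top}y.$$
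Adding these yields $(\lambda^*-\lambda)^\top y\le\Delta(\lambda)+\kappa(r)$. Maximize over $y$. ∎

### A.2 The Output of the Game

Let $\mathcal E$ be the event that, for all $\lambda\in\Lambda$,
$$\operatorname{Reg}_\lambda(\pi_\lambda)\le1\quad\text{and}\quad\|\widehat G_0(\pi_\lambda)-G(\pi_\lambda)\|_\infty\le\epsilon.$$
A union bound gives $\Pr(\mathcal E)\ge1-2/n$. Note that $r_n\le\zeta$ forces $n\ge4$.

**Lemma A.2.** On $\mathcal E$, each call $(\pi,s)=\texttt{Game}(\tau')$ in Algorithm 1 satisfies
$$\|G(\pi)+s-\tau'\|_\infty\le\epsilon+\frac1n,\qquad \operatorname{Reg}_{\lambda^*}(\pi)+\lambda^{*\top}s\le\widehat R+\frac{\kappa(r_n)}2+\frac4n.$$

*Proof.* Write $\pi_t=\pi_{\lambda_t}$ and $v_t=G(\pi_t)-\tau+y_t$. Then
$$\|y_t\|_1\le m\epsilon+m\rho\le r_n/2\le\zeta/2,\qquad \|v_t\|_\infty\le2.$$
Let $\Phi_t=\log(1+\sum_ie^{\eta S_{t,i}})$. We have $e^x-1\le x+x^2$ for $|x|\le1$, and $\|\lambda_t'-\lambda_t\|_1\le1/n$. Hence
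$$\frac B\eta(\Phi_t-\Phi_{t-1})\le\lambda_t'^\top v_t+4\eta B\le\lambda_t^\top v_t+\frac3n.\tag{2}$$

*Constraint values.* Comparing $\pi_t$ with the Slater policy gives
$$\lambda_t^\top(G(\pi_t)-\tau)\le L(\pi_t,\lambda_t)\le2-\zeta\|\lambda_t\|_1.$$
Therefore $\lambda_t^\top v_t\le2-\zeta\|\lambda_t\|_1/2$. If $\Phi_{t-1}\ge\log2$, then $\|\lambda_t\|_1\ge B/2-1/n$, and the right side of (2) is negative. In every round, $\Phi$ increases by at most $2\eta$.

It follows that $\Phi_T\le1+\log(m+1)$, so each coordinate of $S_T/T$ is at most $1/n$. The first claim now follows from
$$\widehat G_0(\pi)+s-\tau'=(S_T/T)_+.$$

*Regret.* The definitions give
$$(\lambda_t-\lambda^*)^\top(G(\pi_t)-\tau)=\operatorname{Reg}_{\lambda_t}(\pi_t)-\Delta(\lambda_t)-\operatorname{Reg}_{\lambda^*}(\pi_t).$$
Lemma A.1 gives $(\lambda_t-\lambda^*)^\top y_t\le\frac12\Delta(\lambda_t)+\frac12\kappa(r_n)$. Put $\Psi_t=\Phi_t-\frac\eta B\lambda^{*\top}S_t$. By (2),
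$$\frac B\eta(\Psi_t-\Psi_{t-1})\le\operatorname{Reg}_{\lambda_t}(\pi_t)-\frac{\Delta(\lambda_t)}2+\frac{\kappa(r_n)}2+\frac3n-\operatorname{Reg}_{\lambda^*}(\pi_t).\tag{3}$$
Since $\|\lambda^*\|_1\le B$, we have $\Phi_T\ge\frac\eta B\lambda^{*\top}(S_T)_+$, and so
$$\lambda^{*\top}s\le\frac{B}{\eta T}\Psi_T.\tag{4}$$
Average (3) over $t$, apply (4), and use $B\Psi_0/(\eta T)\le1/n$. ∎

### A.3 The Feedback Step

Condition on everything used in step 2, and suppose that $\mathcal E$ holds. Define the affine map
$$\operatorname{err}(u)=G(\pi(u))+s(u)+\theta\mathbf 1-\tau-u.$$
The weights in step 3 average the shifts $\pm m\rho e_i$ to $u$. By Lemma A.2, throughout the box,
$$\|\operatorname{err}(u)\|_\infty\le\epsilon+1/n+\theta\le\rho/2.$$
This proves the high-probability claim of Theorem 4.1. The linear part $\mathsf M$ of $\operatorname{err}$ satisfies $2\mathsf Mu=\operatorname{err}(u)-\operatorname{err}(-u)$, so $\|\mathsf M\|_{\infty\to\infty}\le1/2$.

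Before projection, $u_k$ equals $-\operatorname{err}(u_{k-1})-\xi_k$, where $\xi_k$ is the evaluation error on fold $k$. Given the past, $\xi_k$ has three properties in the maximum norm:

- It is at most $2$.
- Its mean is at most $b$.
- It is at most $\epsilon\le\rho/2$ with probability at least $1-1/n$.

The projection therefore acts with probability at most $1/n$, and moves each coordinate by at most $2$. Since $\operatorname{err}$ is affine, $\bar u_k=\mathbb Eu_k$ satisfies
$$\bar u_k=-\operatorname{err}(\bar u_{k-1})-b_k,\qquad\|b_k\|_\infty\le b+2/n.$$
Put $a_k=\bar u_k+\operatorname{err}(\bar u_k)$. Then $\bar u_k-\bar u_{k-1}=-a_{k-1}-b_k$, and
$$a_k=\mathsf M(\bar u_k-\bar u_{k-1})-b_k=-\mathsf Ma_{k-1}-(I+\mathsf M)b_k.$$
Hence $\|a_J\|_\infty\le2^{-J}+3(b+2/n)\le\theta-4/n$. By the definition of $a_J$,
$$\mathbb E[G(\hat\pi)+s(u_J)]=\tau-\theta\mathbf 1+a_J.\tag{5}$$

Now remove the conditioning. On $\mathcal E$, which has probability at least $1/2$, each conditional mean violation is at most $-4/n$. The complement contributes at most $2/n$. Thus $\mathbb E\,G(\hat\pi)\le\tau$.

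Let $\Gamma$ be the largest value of $\operatorname{Reg}_{\lambda^*}(\pi)+\lambda^{*\top}s$ among the $2m$ pairs. Equations (1) and (5) give
$$\mathbb E\,C(\hat\pi)-\psi(\tau)\le\mathbb E[\Gamma\mathbf 1_{\mathcal E}]+2\theta/\zeta+2/n.\tag{6}$$
Lemma A.2 and $6/n\le\theta/\zeta$ complete the proof. ∎

## B Analysis of Debiased FQE: Proof of Theorem 4.2

Write $P=P^\pi$ and $\mathbb Tf=g+\gamma Pf$, and let $\mathbb P$ denote expectation over one tuple. Put $\Xi=H^3\beta^2\sigma^2\log N$. We may assume that $\Xi$ is below a small absolute constant, since the error never exceeds $2$.

We use the following standard uniform Bernstein inequality. Consider a class bounded by an absolute constant whose uniform $L_2$ covering numbers at radius $t\le1$ are at most $(N/t)^{O(d)}$. With probability at least $1-\delta/(10m)$, every member $\omega$ satisfies
$$|\mathbb P_N\omega-\mathbb P\omega|\lesssim\sigma\sqrt{\mathbb P\omega^2}+\sigma^2.\tag{7}$$
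This follows from Giné and Guillou (2001, Proposition 2.1) and Talagrand (1996), applied to the $O(\log N)$ subclasses $\{\mathbb P\omega^2\le2^j/N\}$.

By Haussler (1995), $F$ has uniform $L_1$ covering numbers at most $e(d+1)(2e/t)^d$. Each class used below is a bounded, $O(N)$-Lipschitz function of boundedly many members of $F$, so (7) applies. We work on the intersection of these events.

**Step 1: The FQE residual is small.** For $f,f'\in F$, let $y=g(z)+\gamma f'(z')$ and
$$\omega=(f(z)-y)^2-(\mathbb Tf'(z)-y)^2.$$
Then $\mathbb P\omega=\|f-\mathbb Tf'\|^2$ and $\mathbb P\omega^2\le4\mathbb P\omega$. At $(f,f')=(Q_k,Q_{k-1})$, completeness gives $\mathbb P_N\omega\le0$. By (7), $\xi_k=Q_k-\mathbb TQ_{k-1}$ satisfies $\|\xi_k\|\lesssim\sigma$.

We also have
$$\mathbb TQ_k-Q_k=\gamma P(\mathbb TQ_{k-1}-Q_{k-1})+(\gamma P-I)\xi_k.$$
Coverage and Jensen's inequality give $\|P^th\|\le\sqrt\beta\|h\|$ for every $t$. Unrolling the recursion and using $\gamma^K\le1/N$, we find that
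$$h^*=\mathbb TQ_K-Q_K\in\mathcal H,\qquad\|h^*\|\lesssim H\sqrt\beta\,\sigma.$$
Now apply (7) to the squares $h^2$. For large $C_0$, it shows that $h^*\in\mathcal H_0$, and that all $h\in\mathcal H_0$ satisfy $\|h\|\lesssim H\sqrt\beta\,\sigma$.

**Step 2: One backup.** Since $\gamma P(f-f')=\mathbb Tf-\mathbb Tf'$, the class $\mathcal H$ is closed under $\gamma P$. Fix $h\in\mathcal H$, and put
$$\|h\|_+^2=\mathbb Ph(z')^2,\qquad E=\|\widehat Ph-\gamma Ph\|_1.$$
At the candidate $h'=\gamma Ph$, every tested residual has mean zero and second moment at most $\|h\|_+^2$. By (7), the minimum defining $\widehat Ph$ is therefore $O(\sigma\|h\|_++\sigma^2)$.

Test $\widehat Ph$ with $\varphi$ equal to the clipped function $N(\gamma Ph-\widehat Ph)$. The tested residual has mean at least $E-1/N$ and second moment at most $2\|h\|_+^2+4E$. Thus
$$E\lesssim\sigma\|h\|_++\sigma\sqrt E+\sigma^2,$$
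which gives
$$\|\widehat Ph-\gamma Ph\|_1\lesssim\sigma\|h\|_++\sigma^2.\tag{8}$$

**Step 3: Repeated backups.** Let $h\in\mathcal H_0$, $h_k=\widehat P^kh$ and $U=\max_{k<K}\|h_k\|_+$. We have
$$h_k-(\gamma P)^kh=\sum_{j<k}(\gamma P)^{k-1-j}(h_{j+1}-\gamma Ph_j).$$
By (8) and coverage, this function has $L_1$ norm $O(H\beta(\sigma U+\sigma^2))$ under both $\nu$ and $\mu P$. It is bounded by $2$, so its squared $L_2(\mu P)$ norm obeys the same bound. Moreover, $\|(\gamma P)^kh\|_+^2\le\beta\|h\|^2$. Hence
$$U^2\lesssim H^2\beta^2\sigma^2+H\beta(\sigma U+\sigma^2),$$
and so $U\lesssim H\beta\sigma$.

Define $V(h)=\sum_{k\ge0}\nu(\gamma P)^kh$. Summing the errors gives
$$|\widehat V(h)-V(h)|\lesssim KH^2\beta^2\sigma^2+H/N\lesssim\Xi.\tag{9}$$

**Step 4: The weights.** Let $w^*$ be the density of $\sum_k\gamma^k\nu P^k$ with respect to $\mu$. It takes values in $[0,H\beta]$, has mean $H$, and satisfies $\mathbb P[w^*h]=V(h)$.

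Apply (7) on the second half to $w^*/(H\beta)$ and to the functions $w^*h/(H\beta)$. The sample mean of $w^*$ is at most $2H$, and uniformly over $\mathcal H_0$,
$$\Big|\frac1N\sum_jw^*(z_j)h(z_j)-V(h)\Big|\lesssim H\beta(\sigma\|h\|+\sigma^2)\lesssim\Xi.$$
So $w^*$ is an admissible choice of weights. The optimality of $w$ and two uses of (9) give
$$\Big|\frac1N\sum_jw_jh^*(z_j)-V(h^*)\Big|\lesssim\Xi.\tag{10}$$

**Step 5: Bias and error.** Telescoping gives $G(\pi)=\nu Q_K+V(h^*)$. The error before clipping is therefore the difference in (10) plus
$$Z=\frac\gamma N\sum_jw_j\big(Q_K(z_j')-PQ_K(z_j)\big).$$
The weights do not use the next states in the second half, so $\mathbb EZ=0$. We always have $|Z|\le2H$ and $\sum_jw_j^2\le2NH^2\beta$. Hoeffding's inequality, applied conditionally on the first half and the $z_j$, proves the stated accuracy.

On the resulting event the error is at most $1$, so clipping has no effect. The complement has probability at most $\delta$. The bias is therefore at most $O(\Xi)+(2H+2)\delta=O(\Xi)$. ∎

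## C End-to-End Analysis

### C.1 Proof of Proposition 4.4

Restrict $\psi$ to a segment of the cube parallel to $e_i$, extended by $\zeta$ at both ends. Its slopes lie in $[-1/\zeta,0]$, so its second derivative $\psi''$ is a measure of mass at most $1/\zeta$. Let $\mathcal M$ be the Hardy–Littlewood maximal function of this measure. Then
$$\kappa_i(r)=\int(r-|t-\tau_i|)_+\,\psi''(dt)\le2r^2\mathcal M(\tau_i).$$
The weak-type inequality on the line gives $|\{\mathcal M>u\}|\le2/(\zeta u)$. Take $u=2m/(p\zeta\ell)$, integrate over the other coordinates, and sum over $i$. For the last claim, let $p\to0$ and cover the strictly feasible thresholds by countably many cubes. ∎

### C.2 Proof of Corollary 4.5

Constants in this section may depend on the instance.

**Accuracy of FQI.** The regression argument of Appendix B also applies to the targets $c_\lambda(z)+\gamma\min_af'(x',a)$. By a union bound over $\Lambda$, with probability at least $1-1/n$, all regression errors $\xi_k$ have norm $\widetilde O(n^{-1/2})$. We work on this event; its complement contributes $O(1/n)$.

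Let $\pi_k$ select the action at which $|Q_{k-1}-Q^*_\lambda|$ is largest. Then
$$|Q_k-Q^*_\lambda|\le|\xi_k|+\gamma P^{\pi_k}|Q_{k-1}-Q^*_\lambda|.\tag{11}$$
By coverage, the final iterate $\widehat Q_\lambda$ is within $\alpha_n=\widetilde O(n^{-1/2})$ of $Q^*_\lambda$ in $L_2(\mu)$. Put $W(x)=\max_a|\widehat Q_\lambda-Q^*_\lambda|(x,a)$. Coverage also gives $\mathbb EW(x_j)^2\le\beta\alpha_n^2$ at every time $j$ under $\pi_\lambda$.

The advantage $\mathrm{Adv}(x)=Q^*_\lambda(x,\pi_\lambda(x))-\min_aQ^*_\lambda(x,a)$ is at most $2W(x)$. The performance difference identity reads
$$\operatorname{Reg}_\lambda(\pi_\lambda)=(1+B)\sum_j\gamma^j\,\mathbb E\,\mathrm{Adv}(x_j).$$
Thus all regularized regrets are $O(\alpha_n)$. Theorem 4.3 applies for large $n$, with $\kappa(r_n)=\widetilde O(1/n)$.

**Parts 2 and 3.** We have $\|Q^*_\lambda-Q^*_{\lambda^*}\|_\infty\le\|\lambda-\lambda^*\|_1$. If $0<\mathrm{Adv}(x)\le t$, the two best actions at $\lambda^*$ therefore have values within $t+2\|\lambda-\lambda^*\|_1$ of each other. Splitting according to whether $\mathrm{Adv}\le t$ gives
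$$\operatorname{Reg}_\lambda(\pi_\lambda)\le C_1\big(t^2+t\|\lambda-\lambda^*\|_\infty+\alpha_n^2/t\big).$$
Lemma A.1 with radius $2C_1t$ bounds the middle term by $\frac12\Delta(\lambda)+O(t^2)$. Taking $t=\alpha_n^{2/3}$ proves part 2.

For part 3, each $\xi_k$ lies in $F-F$. By (11), $W=\widetilde O(n^{-1/2})$ uniformly. Take $t$ to be twice this bound. Then $\mathrm{Adv}\le t$ everywhere, and the term $\alpha_n^2/t$ disappears.

**Part 1.** We bound $\Gamma$ in (6) directly. Lemma A.1 and $\kappa(r)=O(r^2)$ show that $\lambda^*$ is the unique maximizer of $D$. Define the probability vectors
$$p^*=(\lambda^*,B-\|\lambda^*\|_1)/B,\qquad p_t=(\lambda'_t,B-\|\lambda'_t\|_1)/B.$$
Then $\Psi_{t-1}$ equals $\mathrm{KL}(p^*\|p_t)$ plus the entropy of $p^*$.

Fix $a>0$. By compactness and uniqueness, for large $n$, $\Delta(\lambda_t)$ exceeds a positive constant whenever $\mathrm{KL}(p^*\|p_t)\ge a$. The right side of (3) is at most $o(1)-\Delta(\lambda_t)/2$. So the divergence falls by $\Omega(\eta)$ per round while it is at least $a$, and it never rises by more than $o(1)$ in one round.

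After $O(1/\eta)$ rounds, which form an $O(1/n)$ fraction of all rounds, the divergence stays below $2a$. In particular, $\Psi_T=O(1)$, and (4) gives $\lambda^{*\top}s=O(1/n)$.

Choose $a$ so small that Pinsker's inequality gives $\|\lambda_t-\lambda^*\|_1\le t_0/4$ in the remaining rounds. In such a round, $\pi_{\lambda_t}$ takes an action that is suboptimal at $\lambda^*$ only where $W\ge t_0/4$. This has probability $O(\alpha_n^2)$ at each time. Hence $\Gamma=\widetilde O(1/n)$, and (6) completes the proof. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 5.1

Let $G$ denote the constraint values in $M_{1/2}$. The constraint in $M^\pm$ is then $G\le\tau^\pm$, where $\tau^\pm=\tau\pm re_i$. Write $\Pr_\pm$ for the two laws of the batch. Under $\Pr_-$, the log-likelihood ratio $\log(d\Pr_-/d\Pr_+)$ is a sum of $n$ independent terms in $[-8h,8h]$, with total mean at most $16nh^2$.

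**(a)** By Pinsker's inequality, the total variation distance is below $1/2$. The event $C(\hat\pi)\ge\psi(\tau^-)$ has probability at least $3/4$ under $\Pr_-$, and hence more than $1/4$ under $\Pr_+$. It must therefore meet the event $C(\hat\pi)\le\psi(\tau^+)+\varepsilon$. This proves the first inequality. The second follows from $\psi(\tau^-)\ge\psi(\tau)+r\lambda_i^*$ and $\psi(\tau^+)\le\psi(\tau)$.

**(b)** Let $E_\pm$ be the two excess costs, and put
$$Y=C(\hat\pi)+\lambda^{+\top}(G(\hat\pi)-\tau^+)-\psi(\tau^+)\in[0,2/\zeta].$$
Feasibility on average gives $\mathbb E_+Y\le E_+$. By Hoeffding's inequality, the likelihood ratio exceeds $e$ with $\Pr_-$-probability at most $n^{-2}$. Hence
$$\mathbb E_-Y\le eE_++2/(\zeta n^2).$$

Put $s=\tau^--\mathbb E_-G(\hat\pi)\ge0$. Then
$$\mathbb E_-Y=E_-+\big[\psi(\tau^-)-\psi(\tau^+)-2r\lambda_i^+\big]-\lambda^{+\top}s.$$
The bracket is at least $\kappa_i(r)$, because $\psi(\tau)\ge\psi(\tau^+)+r\lambda_i^+$. Identity (1) for $M^-$ gives $\lambda^{+\top}s\le a\lambda^{-\top}s\le aE_-$. Combining these bounds,
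$$\kappa_i(r)\le eE_++(a-1)E_-+2/(\zeta n^2).\qquad∎$$

### D.2 Proof of Theorem 5.2

**Common part.** The initial state is $x_*$ or $x_0$, with equal probability. The two actions at $x_*$ have costs $(c,g)=(0,\frac12)$ and $(\frac12,0)$, and both lead to the absorbing state $\mathsf 0$. Actions have no effect elsewhere. The only other cost is $g=\frac12$ at the absorbing state $\mathsf 1$.

A policy that takes the first action with probability $p$ has
$$C=(1-p)/4,\qquad G=p/4+o.$$
The offset $o\in[0,1/8]$ comes from the branch that starts at $x_0$. Take $\tau=3/16$. The Slater margin is at least $1/16$, and $\psi$ is affine within $1/16$ of $\tau$. The regularized problem is solved by comparing $\lambda$ with $1$. The excess cost of a learner is $\tau-o-\mathbb Ep/4$.

Let $Y=\{\pm1\}^k$. Each MDP is indexed by two nonconstant parity functions $\phi,\phi'$ on $Y$. Logged actions are uniform. Members of $F$ take values in $[0,1]$ and ignore the action outside $x_*$.

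**First family.** Put $q=k/(16n)$. The transitions are:

- From $x_0$, move to $y\in Y$ with probability $q(1+\phi(y))2^{-k}$, and otherwise to $\mathsf 0$.
- From $y$, move to $\mathsf 1$ with probability $(1+\phi'(y))/2$, and otherwise to $\mathsf 0$.

Thus
$$o=q\,(1+\mathbf 1\{\phi=\phi'\})/16.$$
Let $\mu$ spread mass $q$ uniformly over $Y$, and divide the rest equally among the other four states. Assumption 2 holds with $\beta=9$.

Let $F$ contain all functions that equal $a+b\phi''$ on $Y$, for some parity $\phi''$ and scalars $a,b$. Every backup has this form, with $\phi''=\phi'$.

**Second family.** Put $\omega=\sqrt{k/n}/12$. Add a copy $Y'$ of $Y$ and a large finite set $W$. The MDP also has a hidden subset $S\subset W$ of size $|W|/3$. The transitions are:

- From $x_0$, move uniformly into $S$.
- From $S$, move to $y\in Y$ with probability $(1+\phi(y))2^{-k}$.
- From $W\setminus S$, move to $y\in Y$ with probability $\frac12(1-\phi(y))2^{-k}$, and to $y\in Y'$ with probability $\frac12(1+3\omega\phi(y))2^{-k}$.
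- From $y$, move to $\mathsf 1$ with probability $(1+\omega\phi'(y))/2$ if $y\in Y$, and $(1+\phi'(y))/2$ if $y\in Y'$. Otherwise move to $\mathsf 0$.

Here
$$o=(1+\omega\mathbf 1\{\phi=\phi'\})/32.$$
Let $\mu$ give equal mass to $x_*$, $x_0$, $W$, $Y$, $\mathsf 0$ and $\mathsf 1$, uniformly within each set. The set $Y'$ is unreachable from $\chi$, and coverage from $\chi$ holds with $\beta=18$.

Let $F$ contain all functions that are constant on $W$, equal $a+\omega b\phi''$ on $Y$, and equal $a+b\phi''$ on $Y'$. From both $S$ and $W\setminus S$, such a function has expected next value
$$a+\omega b\,\mathbf 1\{\phi''=\phi\}.$$
Its backup is therefore constant on $W$. On $Y$ and $Y'$ the backup has the required form, with $\phi''=\phi'$. Thus $F$ is complete.

In both families, $F$ lies in a union of at most $2^k$ vector spaces of dimension at most $8$. By Sauer's lemma, its pseudo-dimension is $O(k)$.

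**Hiding the subset.** In the second family, draw $S$ uniformly at random. Compare the batch with an idealized one, in which $x_0$ leads uniformly into $W$ and every state of $W$ uses the averaged kernel. That kernel gives probability $\frac23 2^{-k}$ to $y\in Y$, and $\frac13(1+3\omega\phi(y))2^{-k}$ to $y\in Y'$.

The two batches have the same law once the names of states in $W$ are erased. Both laws are invariant under permutations of $W$, and both repeat a name with probability $O(n^2/|W|)$. Their total variation distance is therefore at most $1/(2n^2)$ when $W$ is large enough. We use the idealized batch from now on.

**Hiding whether the parities agree.** In either family, let $P_0$ be the law of one tuple with $\phi$ and $\phi'$ replaced by zero. One tuple has density
$$1+U_\phi+V_{\phi'}$$
relative to $P_0$. The term $U_\phi$ comes from transitions into a cube, and $V_{\phi'}$ from transitions out of $Y$. All these functions have mean zero, are mutually orthogonal in $L_2(P_0)$, and have squared norm at most $k/(16n)$.

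Consider the uniform priors on equal pairs and on unequal pairs $(\phi,\phi')$. Under either prior, two independent draws agree in some coordinate with probability at most $2/(2^k-1)$. Expanding the second moment of the likelihood ratio, the mixture law of the batch satisfies
$$\chi^2(\,\cdot\,\|\,P_0^{\,n})\le\frac2{2^k-1}\Big(1+\frac k{8n}\Big)^n\le4e^{-k/2}.$$
Each mixture is thus within $e^{-k/4}\le n^{-2}$ of $P_0^{\,n}$ in total variation. The two actual batch laws are within $3n^{-2}$ of each other.

Let $o_=$ and $o_{\ne}$ be the two offsets. Feasibility on equal pairs forces $\mathbb Ep/4\le\tau-o_=$ under the first prior. Under the second prior, the mean excess cost is then at least $o_=-o_{\ne}-n^{-2}$. The difference of offsets is $k/(256n)$ in the first family and $\sqrt{k/n}/384$ in the second. ∎
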